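# Exact Complexity Exponents of Viscosity-Projection Methods for a Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the worst-case complexity exponents of the implicit and explicit viscosity-projection methods. The data are one nonexpansive mapping $T$ and a contraction with coefficient $\rho\in(0,1)$, acting on a closed convex set of diameter at most one in a Hilbert space of unrestricted dimension. Put $p=\pi/\arccos\rho$. In the worst case, the implicit method needs $\varepsilon^{-q+o(1)}$ steps to reach $\|x-Tx\|\le\varepsilon$, where $q=\max\{1+p/2,\,2p/3\}$. The exponent thus changes its form at $\rho=\sqrt3/2$, and below this value the exact order is $\varepsilon^{-1-p/2}$. The explicit method has the strictly worse order $\varepsilon^{-p}$. Repeating its projection step $O(\log(1/\varepsilon))$ times brings its exponent arbitrarily close to $q$.

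## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping is called nonexpansive if it is $1$-Lipschitz, and a $\rho$-contraction if it is $\rho$-Lipschitz with $\rho<1$. Given a nonexpansive $T:C\to C$ and a $\rho$-contraction $f:C\to C$, we look for $x^*\in\operatorname{Fix}(T)$ such that

$$\langle x^*-f(x^*),z-x^*\rangle\ge0,\qquad\forall z\in\operatorname{Fix}(T).\tag{1}$$

Equilibrium problems and fixed point problems for strict pseudocontractions lead to such mappings $T$; see Remark 12.

In 2003, Nakajo and Takahashi [1] obtained strong convergence to a fixed point by projecting a fixed anchor onto intersections of two half-spaces with $C$. The idea goes back to Haugazeau [2]. In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, which retains one half-space from every step. In another direction, Moudafi [4] replaced the anchor of an averaging iteration by a contraction.

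In 2012, Kimura and Nakajo [5] combined the last two ideas. For one nonexpansive mapping their result reads as follows.

**Theorem KN.** *Let $T:C\to C$ be nonexpansive with a fixed point, and let $f:C\to C$ be a Meir–Keeler contraction. Then the sequence given by $x_1\in C_1=C$ and*

$$C_{n+1}=\{w\in C_n:\|Tx_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}f(x_n)\tag{2}$$

*converges strongly to the solution of (1).*

In 2013, Wen [6] extended this viscosity-projection method to families of equilibrium problems and asymptotically strict pseudocontractions in the intermediate sense.

These convergence proofs rest on Mosco convergence and do not bound the number of steps. For constant $f$, the quantity $\|x_n-f(x_n)\|^2$ increases by at least $\|x_{n+1}-x_n\|^2$ at each step $n\ge2$, so a residual $\varepsilon$ is reached in $O(\varepsilon^{-2})$ steps. This argument is not available for a general contraction.

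We study (2) together with its implicit form, in which $C_1=C$ and

$$x_n=P_{C_n}f(x_n),\qquad C_{n+1}=\{w\in C_n:\|Tx_n-w\|\le\|x_n-w\|\}.\tag{3}$$

Here $x_n$ solves (1) with $C_n$ in place of $\operatorname{Fix}(T)$.

Let $N^{\rm im}_\rho(\varepsilon)$ be the supremum of the integers $N$ for which (3) can satisfy $\|x_n-Tx_n\|>\varepsilon$ for all $n\le N$. The supremum is over all $H$, all $C$ with $\operatorname{diam}C\le1$, and all $T$ and $f$ as above. Define $N^{\rm ex}_\rho(\varepsilon)$ in the same way for (2), with arbitrary $x_1\in C$. For $0<\rho<1$ and $p=\pi/\arccos\rho$, our main result is

$$\lim_{\varepsilon\to0}\frac{\log N^{\rm im}_\rho(\varepsilon)}{\log(1/\varepsilon)}=q:=\begin{cases}1+p/2,&\rho\le\sqrt3/2,\\[2pt]2p/3,&\rho\ge\sqrt3/2.\end{cases}\tag{4}$$

For comparison we also show that $N^{\rm ex}_\rho(\varepsilon)$ has order $\varepsilon^{-p}$. Note that $2<q<p$. These exponents belong to the methods and not to problem (1), since Moudafi's iteration can attain the residual $O(1/n)$ [7].

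The closest quantitative results that we know concern Galerkin solutions on nested subspaces. Feischl [8], for linear problems, and Feischl and Niederkofler [9], for strongly monotone problems, bound the sum of $n$ squared increments by a multiple of $n^{1-\delta}$ for some $\delta>0$. Lemma 3 below is an estimate of this type. It uses only the nesting of the sets and yields the exponent $p$. To obtain (4), we show that the nonexpansiveness of $T$ couples the Lagrange multipliers of different steps, and we construct two different families of extremal examples.

## 2. Preliminaries

Fix $\rho\in(0,1)$ and put

$$\beta=\arccos\rho,\quad p=\pi/\beta,\quad\alpha=2/p\in(0,1),\quad\mu=1-\rho,\quad\sigma=1-\rho^2.$$

The letters $c,K$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on $\rho$. We write $t_+=\max\{t,0\}$.

The *cut* of a pair $(x,g)\in H\times H$ is the affine function

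$$S(w)=\langle g,x-w\rangle-\|g\|^2.$$

The *margin* of two pairs $(x,g)$ and $(x',g')$, with cuts $S$ and $S'$, is

$$\langle g-g',x-x'\rangle-\|g-g'\|^2=S(x')+S'(x)+2\langle g,g'\rangle.\tag{5}$$

It is additive over orthogonal sums. It is nonnegative exactly when $\|(x-2g)-(x'-2g')\|\le\|x-x'\|$.

For either scheme, let $g_n=(x_n-Tx_n)/2$ and let $S_n$ be the cut of $(x_n,g_n)$. All margins of these pairs are nonnegative, and $C_{n+1}=\{w\in C_n:S_n(w)\ge0\}$. In particular,

$$\|x_m-x_n\|\ge\|g_n\|,\qquad m>n.\tag{6}$$

Each $C_n$ contains $\operatorname{Fix}(T)$, which is nonempty when $C$ is bounded. So both schemes are well defined in that case.

**Lemma 1** (see [10, 11]). *An $L$-Lipschitz mapping from a subset of $H$ into $H$ has an $L$-Lipschitz extension to $H$.*

Consider finitely many pairs $(x_k,g_k)$ with cuts $S_k$, and a $\rho$-contraction $f$ defined at the points $x_k$. Let $\mathcal N_k$ be the convex cone generated by $0$ and by those $g_i$ for which $i<k$ and $S_i(x_k)=0$. We call these data a *$\rho$-run* if

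- (R1) $S_i(x_k)\ge0$ for $i<k$;
- (R2) $f(x_k)-x_k\in\mathcal N_k$ for all $k$;
- (R3) all margins are nonnegative.

The *size* of the run is the largest norm of the points $x_k$, $x_k-2g_k$ and $f(x_k)$.

**Lemma 2.** *If a $\rho$-run of size $s$ has $N$ pairs and $\|g_k\|\ge\eta$ for all $k$, then $N^{\rm im}_\rho(\varepsilon)\ge N$ for $\varepsilon<\eta/s$. The same holds for $N^{\rm ex}_\rho$ if (R2) is replaced by $f(x_{k-1})-x_k\in\mathcal N_k$ for $k\ge2$.*

*Proof.* Let $C$ be the closed ball of radius $s$ about $0$. Extend $f$ and $x_k\mapsto x_k-2g_k$ by Lemma 1, and compose both extensions with $P_C$. This gives self-mappings $f$ and $T$ of $C$ with the prescribed values.

If $S_i(x_k)=0\le S_i(w)$, then $\langle g_i,w-x_k\rangle\le0$. Hence $\mathcal N_k$ lies in the normal cone of $\{w\in C:S_i(w)\ge0,\ i<k\}$ at $x_k$. By induction, the scheme generates the points $x_k$. Now rescale by $1/(2s)$. ∎

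The next proof uses the fact that a fractional difference operator has its numerical range in a sector; compare Kato [12].

**Lemma 3.** *Let $f$ be a $\rho$-contraction defined at $x_1,\dots,x_n$, and put $F_i=x_i-f(x_i)$. Suppose that $\langle F_i,x_j-x_i\rangle\ge0$ for $i<j$, and that $\langle F_n,x_n-x_i\rangle\le\Gamma$ for all $i$. Then*

$$\sum_{i<n}\|x_{i+1}-x_i\|^2\le K\Gamma n^{1-\alpha}.\tag{7}$$

*In particular, if all increments have norm at least $\eta>0$, then $n\le1+K(\Gamma/\eta^2)^{p/2}$.*

*Proof.* Write $(1-z)^\alpha=1-\sum_{k\ge1}\omega_kz^k$. Then $\omega_k>0$, $\sum_k\omega_k=1$, and

$$\sum_{k\ge j}\omega_k=\prod_{1\le i<j}(1-\alpha/i)\le j^{-\alpha}.$$

For a finitely supported sequence $X:\mathbb Z\to H$, put

$$(\partial X)_i=\sum_k\omega_k(X_i-X_{i+k}),\qquad\mathcal E(X)=\langle\partial X,X\rangle=\tfrac12\sum_{i,k}\omega_k\|X_i-X_{i+k}\|^2.$$

Take $X_i=x_i-x_n$ and $Y_i=f(x_i)-f(x_n)$ for $1\le i\le n$, and $X_i=Y_i=0$ otherwise. Then $\mathcal E(Y)\le\rho^2\mathcal E(X)$. For $1\le i\le n$ we have $X_i-Y_i=F_i-F_n$ and $\langle F_i,(\partial X)_i\rangle\le0$. Therefore

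$$\langle\partial X,X-Y\rangle\le-\sum_{i=1}^n\langle F_n,(\partial X)_i\rangle=\sum_{j=1}^n\Big(\sum_{k\ge j}\omega_k\Big)\langle F_n,x_n-x_j\rangle\le K\Gamma n^{1-\alpha}.\tag{8}$$

The operator $\partial$ is the Fourier multiplier $m(\xi)=(1-e^{i\xi})^\alpha$ on $[-\pi,\pi]$, and $|\arg m|=\varphi:=\beta(1-|\xi|/\pi)$. We have

$$|m|\,\|\hat X\|\,\|\hat Y\|\le\frac{|m|\cos\varphi}{2\rho^2}\|\hat Y\|^2+\frac{\rho^2|m|}{2\cos\varphi}\|\hat X\|^2.$$

Parseval's identity and $\mathcal E(Y)\le\rho^2\mathcal E(X)$ now give

$$\langle\partial X,X-Y\rangle\ge\frac1{4\pi}\int_{-\pi}^{\pi}|m|\,\frac{\cos^2\varphi-\rho^2}{\cos\varphi}\,\|\hat X\|^2\,d\xi.$$

Since $\cos^2\varphi-\rho^2=\sin(\beta-\varphi)\sin(\beta+\varphi)\ge c|\xi|$, the weight in this integral is at least $c|1-e^{i\xi}|^2$. Together with (8), this proves (7). The last assertion follows from $(n-1)\eta^2\le K\Gamma n^{1-\alpha}$. ∎

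Our examples use points on a screw line of von Neumann and Schoenberg [13].

**Lemma 4.** *For every $n\ge1$ there are a Euclidean space $E$ with basis $a_1,\dots,a_n$ and a linear operator $B$ on $E$, with $\|I-B\|\le\rho$, such that, with $a_0=0$,*

$$\|a_m-a_k\|^2=|m-k|^\alpha,\qquad\langle Ba_m,a_k\rangle=\sigma\big(m^\alpha-(m-k)_+^\alpha\big).\tag{9}$$

*Moreover, the affine function equal to $1$ at $a_0,\dots,a_j$ and to $0$ at $a_{j+1},\dots,a_n$ has gradient of norm at most $K$.*

*Proof.* On $(0,\infty)$, let $d\nu=\frac{\alpha}{2\rho\,\Gamma(1-\alpha)}\xi^{-1-\alpha}d\xi$, where $\Gamma$ is Euler's function. The integral formula for $(it)^\alpha$ gives

$$\psi(t):=\int(1-e^{-it\xi})\,d\nu=\frac{|t|^\alpha e^{i\beta\operatorname{sgn}t}}{2\rho}.$$

Regard the complex space $L^2(\nu)$ as a real Hilbert space. Put $a_m(\xi)=1-e^{-im\xi}$, and let $E$ be the real span of $a_1,\dots,a_n$. Let $B$ be multiplication by $\omega=1-\rho e^{i\beta}=-ie^{i\beta}\sin\beta$, followed by $P_E$. Then $\|I-B\|\le\rho$. The identities (9) follow from

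$$\int a_m\bar a_k\,d\nu=\psi(m)+\psi(-k)-\psi(m-k),\qquad2\operatorname{Re}\psi(t)=|t|^\alpha,\qquad\operatorname{Re}(\omega\psi(t))=\sigma t_+^\alpha.$$

Write $w\in E$ as $\sum_{k=0}^nt_ka_k$ with $\sum t_k=0$. The linear part of the affine function in the statement sends $w$ to $s_j=t_0+\dots+t_j$. Since $w(\xi)=-(1-e^{-i\xi})\sum_js_je^{-ij\xi}$ and the $s_j$ are real,

$$|s_j|\le\frac1\pi\int_0^\pi\frac{|w(\xi)|}{|1-e^{-i\xi}|}\,d\xi\le K\|w\|\Big(\int_0^\pi\xi^{\alpha-1}d\xi\Big)^{1/2}.\qquad∎$$

**Lemma 5.** *There is $K_1=K_1(\rho)\ge1$ with the following property. For each $n\ge1$ there are a Euclidean space $W$, a linear $\rho$-contraction $\phi$ of $W$, and pairs $(w_j,h_j)$, $0\le j\le n+1$, with $w_0=0$ and $h_{n+1}=0$, such that*

- *(B1) $\langle h_j,w_j-w_k\rangle=1+\|h_j\|^2$ for $j<k$;*
- *(B2) all margins of these pairs are nonnegative, and $\langle h_j,w_j\rangle-\|h_j\|^2\ge-n^{-\alpha}$;*
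- *(B3) $\phi(w_k)-w_k=\sum_{j<k}\nu_{kj}h_j$, where $\nu_{kj}\ge0$ and $\sum_j\nu_{kj}\le K_1n^\alpha$;*
- *(B4) $\|h_j\|\le1/2$, $\|w_j\|^2\le K_1n^\alpha$, and $\|w_{j+1}-w_{k+1}\|\le\|w_j-w_k\|$ for $j,k\le n$.*

*Proof.* Let $W=E\oplus\mathbb Re$ with $\|e\|=1$, and let $\phi(a+te)=a-Ba$. Put $v_0=0$ and $v_{j+1}=a_j+n^{\alpha/2}e$ for $0\le j\le n$. These points form an affine basis of $W$.

For $j\le n$, let $V_j$ be the affine function equal to $1$ at $v_j$, to $1/2$ at the earlier points, and to $0$ at the later points. Then $\|\nabla V_0\|=n^{-\alpha/2}$. By Lemma 4, all $\|\nabla V_j\|$ are bounded by a constant $K_0\ge1$.

Put $t=4K_0$, $w_j=tv_j$ and $h_j=c_j\nabla V_j/t$. Here $c_j\in[1,2]$ is chosen, by the intermediate value theorem, so that $c_j=1+\|h_j\|^2$. Then $\|h_j\|\le1/2$ and $\|h_0\|^2\le n^{-\alpha}$. Also, $\langle h_j,w_j-w_k\rangle$ equals $c_j$ for $k>j$ and $c_j/2$ for $k<j$. This gives (B1) and (B2), and (B4) follows from (9).

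For $k\ge1$, put $\Psi(w)=\langle v_k-\phi(v_k),v_k-w\rangle$. By (9),

$$\Psi(v_0)=n^\alpha+\sigma(k-1)^\alpha,\qquad\Psi(v_j)=\sigma(k-j)_+^\alpha\quad(j\ge1).$$

These values are nonincreasing in $j$ and vanish for $j\ge k$. Hence $\Psi=\sum_{j<k}\nu_jV_j$, where $\nu_k=0$ and

$$\nu_j=\tfrac12\nu_{j+1}+\Psi(v_j)-\Psi(v_{j+1})\ge0.$$

Evaluation at $v_0$ gives $\sum\nu_j\le4n^\alpha$. Taking gradients proves (B3), with $\nu_{kj}=t^2\nu_j/c_j$. ∎

We call this system a *block*. The next lemma inserts blocks into a run.

**Lemma 6.** *Let $\bar\rho\in[\rho,1)$, let $(x_k,g_k)$ be a $\bar\rho$-run of size $s$ with all $\|g_k\|\ge\eta$, and put $\zeta=8\eta^2n^{-\alpha}$. Suppose that for each $m$ in a set $M$ of indices there is a vector $u_m$, with $\eta\le\|u_m\|\le2\eta$, such that*

- *(U1) $u_m\in\mathcal N_m$ and $f(x_m)-x_m-K_1n^\alpha u_m\in\mathcal N_m$;*
- *(U2) $\|g_m-u_m\|\le\|u_m\|$;*
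- *(U3) $\langle u_m,x_m-x_k\rangle\ge\|u_m\|^2+\zeta$ for $k>m$;*
- *(U4) for $k\ne m$, the pair $(x_m,u_m)$ has margin at least $\zeta$ with $(x_k,g_k)$, and also with $(x_k,u_k)$ if $k\in M$.*

*Then there is a $\bar\rho$-run with at least $n|M|$ pairs and size at most $s+K\eta n^{\alpha/2}$, in which all vectors $g$ have norm at least $\eta$.*

*Proof.* For each $m\in M$, adjoin an orthogonal copy of $W$ carrying a block $(w_j^m,h_j^m)$ scaled by $\|u_m\|$. Let the contraction act as $\phi$ on each copy. Replace $(x_m,g_m)$ by the pairs

$$(x_m+w_j^m,\ u_m+h_j^m)\quad(0\le j\le n),\qquad(x_m+w_{n+1}^m,\ g_m).\t\tag{10}$$

The last pair has the original cut $S_m$, and all original cuts are constant along the new directions. Each new cut vanishes at the later points of its own block, by (B1). It is nonnegative at all subsequent points, by (U3) and (B2). This proves (R1).

At $x_m+w_k^m$, the vector in (R2) is

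$$\Big(f(x_m)-x_m-\sum_{j<k}\nu_{kj}u_m\Big)+\sum_{j<k}\nu_{kj}(u_m+h_j^m),$$

so (R2) follows from (U1) and (B3).

Within one block, (R3) follows from (B2), and from (B1) and (U2) when the last pair is involved. Now take two pairs lying over different original points. A pair of the first kind in (10) contributes at least $-\zeta/2$ from its copy of $W$, and any other pair contributes $0$. So (R3) follows from (U4) and from (R3) for the original run. The size bound follows from (B4). ∎

## 3. Main Results

**Theorem 7.** *Let $\operatorname{diam}C\le1$, let $T:C\to C$ be nonexpansive, and let $f:C\to C$ be a $\rho$-contraction with $0<\rho<1$. Let $\{x_n\}$ be generated by (3). For $0<\varepsilon\le1/2$, the number of indices $n$ with $\|x_n-Tx_n\|>\varepsilon$ is at most*

$$\begin{cases}K\varepsilon^{-1-p/2},&\rho<\sqrt3/2,\\K\varepsilon^{-4}\log(1/\varepsilon),&\rho=\sqrt3/2,\\K\varepsilon^{-2p/3},&\rho>\sqrt3/2.\end{cases}\tag{11}$$

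*Proof.* It suffices to count the indices up to an arbitrary $N$. Put $F_n=x_n-f(x_n)$ and $G(n,m)=\langle F_n,x_m-x_n\rangle$. Then $\|F_n\|\le1$ and $\|F_n-F_m\|\le2\|x_n-x_m\|$. For $n<m$,

$$G(n,m)\ge0,\qquad-G(m,n)\ge G(n,m)+\mu\|x_n-x_m\|^2.\tag{12}$$

By (6) and (12), Lemma 3 applies to every subsequence. The argument has five steps.

*Step 1. We introduce multipliers.* Let $\Pi\subset C$ be the convex hull of the points $x_k$ and $Tx_k$, $k\le N$. The point $x_n$ minimizes $\langle F_n,\cdot\rangle$ on $\{w\in\Pi:S_i(w)\ge0,\ i<n\}$. By linear programming duality, there are $\lambda_{ni}\ge0$, $i<n$, such that $\lambda_{ni}S_i(x_n)=0$ and

$$\sum_i\lambda_{ni}S_i(w)\le\langle F_n,w-x_n\rangle,\qquad\forall w\in\Pi.\tag{13}$$

Put

$$\Lambda_n=\sum_i\lambda_{ni},\qquad v_n=-\sum_i\lambda_{ni}g_i,\qquad d_n=\sum_i\lambda_{ni}(x_n-x_i).$$

The left side of (13) equals $\langle v_n,w-x_n\rangle$. Since $T$ is nonexpansive,

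$$S_i(x_j)+S_j(x_i)+2\langle g_i,g_j\rangle\ge0,\qquad\forall i,j.\tag{14}$$

Summing (14) with weights $\lambda_{ni}\lambda_{nj}$ gives $\langle v_n,d_n\rangle\le\|v_n\|^2$. Summing (13) at $w=Tx_j$ with weights $\lambda_{nj}$ gives $\langle F_n-v_n,2v_n-d_n\rangle\ge0$. With (12), these two inequalities yield

$$\mu\sum_i\lambda_{ni}\|x_n-x_i\|^2\le\langle F_n,d_n\rangle\le\|F_n\|^2-\|F_n-v_n\|^2.$$

Consequently,

$$\|v_n\|\le2,\qquad\langle F_n,d_n\rangle\ge0,\qquad\|d_n\|\le\sqrt{\Lambda_n/\mu}.\tag{15}$$

*Step 2. We compare different steps.* Sum (14), for $i=k$, with weights $\lambda_{mj}$. Since $S_k(x_j)=S_k(x_m)+\langle g_k,x_m-x_j\rangle$, (13) and (15) give

$$-G(m,k)\le\Lambda_mS_k(x_m)+\|g_k\|\big(\sqrt{\Lambda_m/\mu}+4\big).\tag{16}$$

For $k=m$, this shows that

$$\Lambda_m\|g_m\|^2\le K.\tag{17}$$

Next let $n<m$ and $D=\|x_n-x_m\|$. Summing (14) with weights $\lambda_{ni}\lambda_{mj}$ gives

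$$0\le\Lambda_mG(n,m)+\Lambda_nG(m,n)-\langle F_n,d_m\rangle-\langle F_m,d_n\rangle+8.$$

By (15), $-\langle F_n,d_m\rangle\le\langle F_m-F_n,d_m\rangle\le2D\sqrt{\Lambda_m/\mu}$, and likewise with $n$ and $m$ exchanged. If $\Lambda_n,\Lambda_m\in[L,2L]$, we obtain from (12) that

$$\mu LD^2\le(\Lambda_m-\Lambda_n)G(n,m)+4D\sqrt{2L/\mu}+8.$$

So there is $K_2=K_2(\rho)$ such that, for these $n$ and $m$,

$$D^2\ge K_2/L\quad\Longrightarrow\quad\tfrac12\mu LD^2\le(\Lambda_m-\Lambda_n)G(n,m).\tag{18}$$

*Step 3. We count the steps with small multipliers.* Fix $0<\eta\le1/2$ and let

$$\mathcal I=\{n\le N:\eta<\|g_n\|\le2\eta\}.$$

Let $L\ge\eta^{-2/3}$, and let $k<m$ belong to $\mathcal I$, with $\Lambda_m\le2L$. By (12) and (16), the number $a=-G(m,k)$ satisfies

$$a\le4L\eta\sqrt{a/\mu}+K\eta\sqrt L.$$

Here $\eta\sqrt L\le L^2\eta^2$, and also $a\le1$. Hence, with a constant $K_3\ge1$,

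$$0\le G(k,m)\le-G(m,k)\le A_L:=K_3\min\{1,L^2\eta^2\}.\tag{19}$$

Taking $L=\eta^{-2/3}$ and applying Lemma 3, we find that

$$|\{n\in\mathcal I:\Lambda_n\le\eta^{-2/3}\}|\le K\eta^{-2p/3}.\tag{20}$$

*Step 4. We count the steps whose multipliers have a given size.* For $L\ge\eta^{-2/3}$, put

$$\mathcal I_L=\{n\in\mathcal I:L<\Lambda_n\le(1+\mu/8)L\},$$

and suppose that this set is nonempty. Then $L\eta^2\le K$ by (17).

Let $n_0=\min\mathcal I_L$. Given $n_j$, let $n_{j+1}$ be the first later $n\in\mathcal I_L$ with $\|x_n-x_{n_j}\|^2\ge K_2/L$. The construction stops at some $n_J$. For $j<J$, put

$$D_j=\|x_{n_{j+1}}-x_{n_j}\|,\qquad G_j=G(n_j,n_{j+1}).$$

By (18), the numbers $\Lambda_{n_j}$ increase, and their total increase is at most $\mu L/8$. So (18) and the Cauchy–Schwarz inequality give $(\sum D_j)^2\le\frac14\sum G_j$. On the other hand,

$$\sum_jG_j=G(n_0,n_J)+\sum_j\langle F_{n_j}-F_{n_0},x_{n_{j+1}}-x_{n_j}\rangle\le A_L+2\Big(\sum_jD_j\Big)^2.$$

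It follows that

$$\sum_jG_j\le2A_L,\qquad\sum_jD_j^2\le A_L/2,\qquad J\le KLA_L.\tag{21}$$

Divide $\mathcal I_L$ into $J+1$ consecutive pieces beginning at $n_0,\dots,n_J$. If $n$ lies in piece $j<J$, then $G(n,n_{j+1})\ge0$ and $\|x_n-x_{n_j}\|\le D_j$. Hence

$$0\le G(n_j,n)\le G_j+\langle F_n-F_{n_j},x_{n_{j+1}}-x_n\rangle\le G_j+4D_j^2.$$

In the last piece, $0\le G(n_J,n)\le A_L$.

Now divide piece $j$ into groups according to the integer part of $LG(n_j,n)$. By (21) and $LA_L\ge1$, there are at most $KLA_L$ groups altogether. If $k<m$ lie in one group, then

$$-G(m,k)=\langle F_{n_j},x_m-x_k\rangle+\langle F_m-F_{n_j},x_m-x_k\rangle\le(1+4K_2)/L.$$

By Lemma 3 and $L\eta^2\le K$, each group has at most $K(L\eta^2)^{-p/2}$ elements. Thus

$$|\mathcal I_L|\le KL\min\{1,L^2\eta^2\}(L\eta^2)^{-p/2}.\tag{22}$$

*Step 5. We sum the estimates.* Let $L$ run through the numbers $\eta^{-2/3}(1+\mu/8)^i$, $i\ge0$.

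For $L\ge1/\eta$, the bound (22) is $K\eta^{-p}L^{1-p/2}$. Since $p>2$, these terms sum to at most $K\eta^{-1-p/2}$.

For $L<1/\eta$, the bound is $K\eta^{2-p}L^{3-p/2}$. These terms sum to at most $K\eta^{-1-p/2}$ if $p<6$, to at most $K\eta^{-4}\log(1/\eta)$ if $p=6$, and to at most $K\eta^{-2p/3}$ if $p>6$.

Add (20), and then sum over the values $\eta=2^i\varepsilon/2\le1/2$. Since $p=6$ corresponds to $\rho=\sqrt3/2$, we obtain (11). ∎

The next two theorems show that both exponents in (11) are optimal.

**Theorem 8.** *For $0<\rho<1$ and all sufficiently small $\varepsilon$, we have $N^{\rm im}_\rho(\varepsilon)\ge c\,\varepsilon^{-1-p/2}$.*

*Proof.* Let $n$ be so large that $\ell=\lfloor n^\alpha/32\rfloor\ge1$. Put $\gamma_0=4K_1n^\alpha$ and $\gamma_k=2-k/(2\ell)$ for $1\le k\le\ell$. On the real line, take $f=0$ and

$$x_0=0,\qquad x_{k+1}=x_k+\gamma_k,\qquad g_k=-\gamma_k\qquad(0\le k\le\ell).$$

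Then $S_k(w)=\gamma_k(w-x_{k+1})$. The pairs with $0\le k\le\ell$ form a run of size at most $Kn^\alpha$, and $\mathcal N_k=(-\infty,0]$ for $k\ge1$.

We apply Lemma 6 with $\eta=1$, $M=\{1,\dots,\ell\}$ and $u_m=g_m+1/(4\ell)$. Since $\zeta\le1/(4\ell)$ and $x_m\ge\gamma_0$, conditions (U1)–(U3) hold.

For (U4), let $k\ge1$, $k\ne m$ and $v\in\{g_k,u_k\}$. Then $u_m-v$ has the sign of $x_m-x_k$, and

$$1/(4\ell)\le|u_m-v|\le1/2,\qquad|x_m-x_k|\ge3/2.$$

So the margin is at least $1/(4\ell)$. For $k=0$, it is at least $(\gamma_0-|u_m|)|u_m|\ge2$.

We obtain a run of size at most $Kn^\alpha$ with at least $n\ell\ge cn^{1+\alpha}$ pairs. Since $1/\alpha=p/2$, Lemma 2 gives the assertion. ∎

**Theorem 9.** *If $\sqrt3/2<\rho<1$, then $N^{\rm im}_\rho(\varepsilon)\ge\varepsilon^{-2p/3+o(1)}$ as $\varepsilon\to0$. Consequently, (4) holds for every $\rho\in(0,1)$.*

*Proof.* Since $p$ is continuous in $\rho$, it suffices to prove the following. If $\sqrt3/2\le\rho<\bar\rho<1$ and $n$ is large, then

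$$N^{\rm im}_{\bar\rho}(\varepsilon)\ge n^2\qquad\text{for }\varepsilon<c(\rho,\bar\rho)\,n^{-3/p}(\log n)^{-6},\tag{23}$$

where $p$ still corresponds to $\rho$. We construct a run that visits a small cluster near each of $a_0,\dots,a_{n-1}$, and then insert one block into each cluster.

*Step 1. We define the points and some affine functions.* Let $\delta\in(0,1)$ be a constant to be fixed in Step 2, and put $R=n^{\alpha/2}$. Let $\ell$ be the least integer for which

$$\Lambda:=\sigma(2^{\ell-1}-1)\ge R^2.$$

Then $\ell$ is comparable to $\log n$, and $\Lambda\le KR^2$. Put $\gamma=\ell^{-2}$, $\delta_1=\delta_2=\delta$, and $\delta_t=\gamma$ for $3\le t\le\ell$.

Enlarge $E$ to a Euclidean space $X$ by adjoining orthonormal vectors $e_{m,t}$, where $0\le m<n$ and $1\le t\le\ell$. Cluster $m$ consists of the points

$$z_{m,t}=a_m+\sum_{i=1}^t\delta_ie_{m,i},\qquad0\le t\le\ell.$$

Let $Z$ be the union of the clusters, ordered lexicographically.

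By Lemma 4, there is an affine function $\xi_{m,0}$, with gradient of norm at most $K$, which equals $1$ on cluster $m$ and $0$ on the other clusters. Put

$$\xi_{m,t}=\langle e_{m,t},\cdot\rangle/\delta_t\quad(1\le t\le\ell),\qquad\xi_{m,\ell+1}=0,\qquad b_{m,t}=\xi_{m,t}-\xi_{m,t+1}.$$

Then $b_{m,t}$ equals $1$ at $z_{m,t}$ and $0$ elsewhere on $Z$. We set $\xi_{-1,t}=0$ and $e_{-1,t}=0$.

For $0\le m\le n$, define

$$A_m(x)=\langle Ba_m,a_m-x\rangle,\qquad Q_m(x)=\langle B^*(a_n-a_m),x\rangle.$$

By (9), their values on cluster $k$ are $\sigma(m-k)_+^\alpha$ and $\sigma(k-m)_+^\alpha$, respectively. Finally, put

$$\begin{aligned}U_m&=2\xi_{m,0}-\xi_{m,1}-\xi_{m,2}-Q_{m+1}\qquad(-1\le m<n),\\\widetilde A_m&=A_{m+1}-\sigma\xi_{m,2},\\V_{m,2}&=b_{m,2}+\widetilde A_m/\Lambda,\qquad V_{m,t}=b_{m,t}-2b_{m,t-1}\quad(3\le t\le\ell).\end{aligned}\tag{24}$$

The function $U_m$ equals $2$ at $z_{m,0}$, equals $1$ at $z_{m,1}$, and equals $-Q_{m+1}\le0$ elsewhere on $Z$. In particular, it vanishes on the rest of cluster $m$ and on cluster $m+1$. Each $V_{m,t}$ equals $1$ at $z_{m,t}$ and vanishes at all later points.

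Given $c_2,\dots,c_\ell\ge0$, put $\lambda_j=\sum_{i\ge j}2^{i-j}c_i$. Then $\sum_j\lambda_j\le2\lambda_2$ and

$$\sum_{j=2}^\ell\lambda_jV_{m,j}=\sum_{j=2}^\ell c_jb_{m,j}+\frac{\lambda_2}{\Lambda}\widetilde A_m.\tag{25}$$

For $c_j=\sigma$, we have $\lambda_2=\Lambda$, and the right side is $A_{m+1}$. For $c_j=\gamma^2(t-j)_+$, only indices $j<t$ occur on the left, and the right side is

$$\Xi_{m,t}:=\gamma^2\sum_{i=3}^t(\xi_{m,2}-\xi_{m,i})+\theta_t\widetilde A_m,\qquad0\le\theta_t\le\gamma^22^{t-1}/\Lambda\le K\gamma^2.$$

*Step 2. We define the contraction.* With $\tau=\min\{t,2\}$, put

$$f(z_{m,t})=z_{m,t}+\nabla\Big[(1-\theta_t)A_m+\Xi_{m,t}+\frac{\delta^2}4\big(\tau U_m+(2-\tau)U_{m-1}\big)\Big].\tag{26}$$

Computing the gradients gives

$$f(z_{m,t})=(I-B)a_m+\frac{\delta^2}2\nabla U_{m-1}+\delta y_{m,\tau}+\tau\delta^2y_m'+y''_{m,t},\tag{27}$$

where $\|y'_m\|\le K$, $\|y''_{m,t}\|\le K\ell\gamma^2/\delta=K\gamma/(\delta\ell)$, and

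$$y_{m,\tau}=\sum_{i=1}^\tau e_{m,i}-\frac\tau4\big(e_{m,1}+e_{m,2}-e_{m-1,1}-e_{m-1,2}\big).$$

For $\tau,\tau'\in\{0,1,2\}$, one checks directly that $\|y_{m,\tau}-y_{m,\tau'}\|^2\le\frac34|\tau-\tau'|$.

We estimate the difference quotients of $f$ as $n\to\infty$.

- Two points of one cluster with $t,t'\ge2$ are at least $\gamma$ apart. By (27), their quotient is $o(1)$.
- Any other two points of one cluster are at least $\delta|\tau-\tau'|^{1/2}$ apart. Their quotient is at most $\sqrt3/2+K\delta+o(1)$.
- Points of distinct clusters $m$ and $k$ are at least $\|a_m-a_k\|\ge1$ apart. Moreover, $f(z_{m,t})$ lies within $K\delta+o(1)$ of $(I-B)a_m-\frac{\delta^2}2B^*(a_n-a_m)$. So their quotient is at most $\rho+K\delta+o(1)$.

Fix $\delta$ so that $\rho+K\delta<\bar\rho$. For large $n$, Lemma 1 extends $f$ to a $\bar\rho$-contraction of $X$. From now on, constants may also depend on $\bar\rho$.

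Let $z_*$ be the fixed point of $f$ in $X$. By (26), $f(0)=\frac{\delta^2}2\nabla U_{-1}$. The function $U_{-1}=-Q_0$ is linear, and $\sigma R\le\|\nabla U_{-1}\|\le2R$. Since

$$\|f(0)\|\le2\|z_*\|,\qquad\langle f(0),z_*\rangle\ge(1-\bar\rho)\|z_*\|^2,$$

the norm $\|z_*\|$ is comparable to $R$, and $U_{-1}(z_*)$ is positive and comparable to $R^2$. We place $z_*$ before all points of $Z$.

*Step 3. We define the run and verify (R1) and (R2).* Put $r=\ell^{-3}$ and $\eta=r/R$. Assign an affine function $Y_z$ to each point by

$$Y_{z_*}=c_*U_{-1},\quad Y_{z_{m,0}}=4\eta^2(U_m-1),\quad Y_{z_{m,1}}=4\eta^2U_m,\quad Y_{z_{m,t}}=r^2V_{m,t}\quad(t\ge2).$$

Here $c_*=U_{-1}(z_*)/(4\|\nabla U_{-1}\|^2)$, which is comparable to $1$. Adjoin a unit vector $e$ orthogonal to $X$, and put

$$g_z=\nabla Y_z+\big(Y_z(z)-\|\nabla Y_z\|^2\big)^{1/2}e.$$

This is well defined for large $n$. Indeed, $\|\nabla U_m\|\le KR$ and $\|\nabla V_{m,t}\|\le K\ell^2$. So the ratio $\|\nabla Y_z\|/\sqrt{Y_z(z)}$ is at most $K/\ell$ on $Z$, while it equals $1/2$ at $z_*$.

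The cut of $(z,g_z)$ equals $-Y_z$ on $X$. We have $g_{z_{m,0}}=g_{z_{m,1}}=:2u_m$ with $\|u_m\|=\eta$. For $t\ge2$ we have $\|g_{z_{m,t}}\|=r$, and $\|g_{z_*}\|$ is comparable to $R$. Every $g_z$ makes an angle of at most $\pi/6$ with $e$.

Each $Y_z$ is nonpositive at the later points. By (25) and (26), and because $A_0=0$,

$$f(z)-z=\sum_{z'}\lambda_{zz'}\nabla Y_{z'},\qquad\lambda_{zz'}\ge0,$$

where the sum is over earlier points $z'$ with $Y_{z'}(z)=0$. Collecting the contributions of the functions $V_{m,j}$, of the $U_m$ with $m\ge0$, and of $U_{-1}$, we get

$$\sum_{z'}\lambda_{zz'}\|g_{z'}\|\le K(\Lambda/r+1/\eta+R)\le\Phi:=K_4R^2/r$$

for a suitable constant $K_4$.

On $X\oplus\mathbb Re$, use the contraction $x+te\mapsto f(x)+\Phi e$. Begin the run with the pair $(z_*+\Phi e,\Phi e)$, and continue with the pairs $(z,g_z)$ in their order. The first point is fixed by the contraction, and its cut vanishes on $X$. Hence (R1) holds. Condition (R2) follows from

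$$f(z)+\Phi e-z=\sum_{z'}\lambda_{zz'}g_{z'}+\Big(\Phi-\sum_{z'}\lambda_{zz'}\langle g_{z'},e\rangle\Big)e.\tag{28}$$

*Step 4. We estimate the margins.* We include the additional pairs $(z_{m,1},u_m)$. On $X$, the cut of such a pair is $-Y$ with $Y=\eta^2(2U_m-1)$. By (5) and the angle bound, two pairs $(z,g)$ and $(z',g')$ with $z,z'\in X$ have margin at least

$$\|g\|\|g'\|-Y(z')-Y'(z).\tag{29}$$

Call the pairs at $z_{m,0}$ and $z_{m,1}$ *short*, and the other pairs on $Z$ *long*. A short pair of cluster $k$ satisfies

$$Y\le-2\eta^2Q_{k+1}\le0\qquad\text{on }Z\setminus\{z_{k,0},z_{k,1}\}.$$

For $t\ge3$, we have $V_{m,t}\le0$ on $Z\setminus\{z_{m,t}\}$. At a point of cluster $k$ that precedes $z_{m,2}$,

$$r^2V_{m,2}=\frac{r^2\sigma(m+1-k)^\alpha}{\Lambda}\le\min\big\{r^2,\ \eta^2\big(Q_{k+1}(z_{m,2})+2\big)\big\}.$$

These facts give the following bounds for large $n$.

- Two long pairs have nonnegative margin, by (29).
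- A short pair and a long pair have margin at least $\eta r-2\eta^2\ge\eta^2$, by (29).
- Short pairs of different clusters have margin at least $\eta^2$, by (29).
- By (5), the pair $(z_{m,0},2u_m)$ has margin $0$ with $(z_{m,1},2u_m)$ and margin $\eta^2$ with $(z_{m,1},u_m)$.

It remains to treat the first two pairs of the run. For any short or long pair $(z,g)$,

$$Y(z_*)\le\|g\|^2+K\|g\|R/\ell\le\tfrac12\|g\|\|g_{z_*}\|.$$

By (29), its margin with $(z_*,g_{z_*})$ is at least $\frac12\|g\|\|g_{z_*}\|\ge\eta^2$. Finally, the margin of $(z_*+\Phi e,\Phi e)$ with any other pair $(z,g)$ equals

$$\Phi\langle g,e\rangle-Y(z_*)\ge\|g\|\big(\Phi/2-\|g_{z_*}\|\big)\ge\eta^2.$$

Thus we have a $\bar\rho$-run, and its size is at most $KR^2/r$.

*Step 5. We insert the blocks.* Apply Lemma 6 at the points $z_{m,1}$, with the vectors $u_m$. For large $n$ we have $\zeta\le\eta^2$, so Step 4 gives (U4). Conditions (U2) and (U3) follow from $g_{z_{m,1}}=2u_m$ and (R1).

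At $z_{m,1}$, the cut of $(z_{m,0},2u_m)$ vanishes, and its vector has the coefficient $\delta^2/(16\eta^2)$ in (28). Since

$$\delta^2/(8\eta^2)=\delta^2\ell^6n^\alpha/8\ge K_1n^\alpha$$

for large $n$, condition (U1) holds.

The resulting run has at least $n^2$ pairs. Its size divided by $\eta$ is at most $KR^3/r^2=Kn^{3/p}\ell^6$. Lemma 2 proves (23). Together with Theorems 7 and 8, this gives (4). ∎

The explicit scheme does not obey the bounds (11).

**Theorem 10.** *For $0<\rho<1$ and all sufficiently small $\varepsilon$,*

$$c\,\varepsilon^{-p}\le N^{\rm ex}_\rho(\varepsilon)\le K\varepsilon^{-p}.\tag{30}$$

*Proof.* Let $x_n$ and $C_n$ be generated by (2), and let $z_n$ be the fixed point of $P_{C_n}f$. Lemma 3 applies to $z_1,\dots,z_N$ with $\Gamma=1$. Moreover,

$$\|x_{n+1}-z_{n+1}\|\le\rho\|x_n-z_n\|+\rho\|z_{n+1}-z_n\|.$$

Taking $\ell^2$ norms gives $\sum_{n\le N}\|x_n-z_n\|^2\le KN^{1-\alpha}$, and hence $\sum_{n<N}\|x_{n+1}-x_n\|^2\le KN^{1-\alpha}$. The upper bound follows from (6).

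For the lower bound, take a block and adjoin orthonormal vectors $u,v$ to $W$. Put

$$\kappa=\frac{2\sqrt{K_1n^\alpha}}{\rho},\qquad g_1=-u+\frac v\kappa,\qquad g_2=u,\qquad y=u+\kappa v,$$

and let $b=y+g_1=(\kappa^2+1)(g_1+g_2)$. Define

$$\begin{aligned}x_1&=g_1-2y+w_{n+1},&f(x_1)&=b+w_{n+1},\\x_2&=y+w_{n+1},&f(x_2)&=b,\\x_{j+3}&=w_j,\quad g_{j+3}=u+h_j,&f(x_{j+3})&=b+\phi(w_{j+1})\qquad(0\le j\le n).\end{aligned}$$

The points $x_1$ and $x_2$ are at distance at least $\kappa$ from each other and from $W$. So (B4) shows that $f$ is a $\rho$-contraction.

We have $S_1=-\langle g_1,\cdot\rangle$, $S_2=-\langle u,\cdot\rangle$ and $\langle g_1,y\rangle=0$. With (B1), this shows that each cut vanishes at all later points. Next, $f(x_1)-x_2=g_1$, and for $0\le k\le n$,

$$f(x_{k+2})-x_{k+3}=(\kappa^2+1)g_1+\Big(\kappa^2+1-\sum_{j<k}\nu_{kj}\Big)g_2+\sum_{j<k}\nu_{kj}g_{j+3}.$$

All coefficients are nonnegative, by (B3).

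The components of our pairs in the plane of $u$ and $v$ are $(g_1-2y,g_1)$, $(y,u)$ and $(0,u)$. Their margins equal $0$ or $1$. The components in $W$ have nonnegative margins, by (B2). The size is at most $Kn^{1/p}$ and all $\|g_k\|\ge1$, so Lemma 2 gives the lower bound. ∎

The smaller exponent can be approached without solving the implicit equation exactly.

**Theorem 11.** *Let $C$, $T$ and $f$ be as in Theorem 7, let $\rho<\bar\rho<1$, and let $k\ge1$ be an integer with $4\rho^k\le(\bar\rho-\rho)\varepsilon$. Starting from $x_0\in C_1=C$, define*

$$x_n=(P_{C_n}f)^kx_{n-1},\qquad C_{n+1}=\{w\in C_n:\|Tx_n-w\|\le\|x_n-w\|\}.\tag{31}$$

*Then $\|x_n-Tx_n\|\le\varepsilon$ for some $n\le N^{\rm im}_{\bar\rho}(\varepsilon)+1$. In particular, for every $q'>q$, a suitable $k=O(\log(1/\varepsilon))$ achieves this with $O(\varepsilon^{-q'})$ projections and evaluations of $f$ and $T$ in total.*

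*Proof.* Suppose that the first $N$ residuals exceed $\varepsilon$. As in (6), the points $x_1,\dots,x_N$ are more than $\varepsilon/2$ apart. Write $x_n=P_{C_n}f(y_n)$ with $y_n=(P_{C_n}f)^{k-1}x_{n-1}$. Then $\|x_n-y_n\|\le\rho^{k-1}$, so for $n\ne m$,

$$\|f(y_n)-f(y_m)\|\le\rho\|x_n-x_m\|+2\rho^k\le\bar\rho\|x_n-x_m\|.$$

By Lemma 1 and composition with $P_C$, the assignment $x_n\mapsto f(y_n)$ extends to a $\bar\rho$-contraction of $C$. For this contraction, (3) generates $x_1,\dots,x_N$. Hence $N\le N^{\rm im}_{\bar\rho}(\varepsilon)$. For the last assertion, take $\bar\rho$ close to $\rho$ and apply Theorem 7. ∎

**Remark 12.**

(i) The upper bounds extend to unbounded $C$ when $T$ has a fixed point $z$. Intersect $C$ with a closed ball about $z$ that contains the starting point and has radius at least $\|f(z)-z\|/(1-\rho)$. The intersection is invariant under $T$, $f$ and every $P_{C_n}$, so the iterates are unchanged. One then rescales.

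(ii) Let $J_1,\dots,J_M$ be the nonexpansive equilibrium mappings of [6], taken with fixed parameters. Let $S:C\to C$ be a $\lambda$-strict pseudocontraction, and let $0<t\le1-\lambda$. Then $T=((1-t)I+tS)J_M\cdots J_1$ is nonexpansive, and all our upper bounds apply to its residual. Theorem 7 needs the same $T$ at every step. It does not cover the varying powers used in [6] for asymptotically strict pseudocontractions.

(iii) Since $q\to\infty$ as $\rho\to1$, neither scheme admits one polynomial bound valid for all Meir–Keeler contractions.

(iv) The dimension of our examples grows as $\varepsilon\to0$. For $\rho\ge\sqrt3/2$, we have determined the exponent of $N^{\rm im}_\rho$, but not its order up to constant factors.
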